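\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ex}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\N}{\mathbb N}

\begin{document}

\title{Learning from Ergodic Samples\\ without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider separable families of predictors on a standard Borel space, with a bounded, uniformly continuous loss. We show that a family that is agnostically PAC learnable from independent samples, by any method, can be learned to any prescribed accuracy from every stationary ergodic process. For classification with countably many labels, we characterize the families having the latter property by the size of their boundaries in finite partitions. Consistency is more demanding: a family of total classifiers admits a rule that is consistent for every ergodic process if and only if its losses obey the uniform law of large numbers for every i.i.d.\ process. Finally, we construct a countable family of partial binary classifiers, of VC dimension at most five, that admits no consistent rule even when the labels are noiseless.
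\end{abstract}

\section{Introduction}

Let $(\X,\mathcal S)$ be a standard Borel space, let $\Y$ and $\A$ be complete separable metric spaces of labels and predictions, and let $\ell:\A\times\Y\to[0,1]$ be a uniformly continuous loss. These assumptions are in force throughout. A \emph{predictor} is a measurable map $f:\X\to\A$. Its risk under a distribution $P$ on $\X\times\Y$, and its excess risk relative to a non-empty family $\HH$ of predictors, are
\[
R(f)=\int \ell(f(x),y)\,dP ,\qquad \Ex(f)=R(f)-\inf_{h\in\HH}R(h).
\]
We call $\HH$ \emph{separable} if some countable subfamily $\HH_0$ has every member of $\HH$ as a pointwise sequential limit. A \emph{rule} turns observations $(X_1,Y_1),\dots,(X_n,Y_n)$ into a predictor $f_n$, with $f_n(x)$ jointly measurable in $x$ and the observations. The predictor $f_n$ need not belong to $\HH$. The family is (agnostically) \emph{PAC learnable} if some rule satisfies $\limsup_n\sup_P\EE\,\Ex(f_n)\le0$ when the observations are i.i.d.\ with law $P$.

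By an \emph{ergodic process} we mean a stationary ergodic sequence $(X_t,Y_t)$. For such a process $P$ is the law of $(X_1,Y_1)$, and $R_n(f)=n^{-1}\sum_{t\le n}\ell(f(X_t),Y_t)$. A rule is \emph{$\epsilon$-accurate} for $\HH$ if $\limsup_n\Ex(f_n)\le\epsilon$ almost surely for every ergodic process. It is \emph{consistent} if $\PP(\Ex(f_n)>\epsilon)\to0$ for every $\epsilon>0$ and every ergodic process.

Adams and Nobel \cite{AN10,AN12} showed that separable Vapnik-Chervonenkis (VC) classes obey the uniform law of large numbers for all ergodic processes. In binary classification, therefore, PAC learnability of a separable family carries over to ergodic samples. Many other problems are PAC learnable although no uniform law holds. Our first result shows that learnability still carries over.

\begin{thm}\label{Transfer}
If a separable family $\HH$ is PAC learnable, then it has an $\epsilon$-accurate rule for every $\epsilon>0$.
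\end{thm}

The main examples come from \emph{classification}, where $\Y$ is countable, $\A=\Y\cup\{*\}$, both carry the discrete metric, and $\ell(a,y)=I(a\ne y)$. Predictors are then called \emph{partial classifiers}, and those that never take the value $*$ are \emph{total}. In the PAC theory, learnability of total families is governed by the Daniely--Shalev-Shwartz dimension \cite{DS,BCDMY}. For partial families with labels $0,1$ it is governed by the VC dimension \cite{AHHM}, the largest size of a set on which $\HH$ realizes every pattern of zeros and ones.

In these problems even the smallest empirical risk may have the wrong limit. For example, let $\HH$ consist of the functions on $[0,1]$ that equal $1$ on a finite union of rational intervals of total length at most $1/2$, and equal $*$ elsewhere. If $X_1$ is uniform and $Y_1=1$, then $\inf_\HH R_n=0$ while $\inf_\HH R=1/2$.

What survives is the finite approximation property of \cite{AN12}. Let $C=(C^1,\dots,C^r)$, $r\ge2$, be a tuple of disjoint measurable sets. Given a probability measure $\mu$ on $\X$ and a finite measurable partition $\pi$, put
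\[
\partial(C:\pi)=\cup\,\{A\in\pi:\ \mu(A\cap C^s)>0\ \text{for all }s\}.
\]
A family of $r$-tuples is \emph{finitely approximable} for $\mu$ if $\inf_\pi\sup_C\mu(\partial(C:\pi))=0$. The definition in \cite{AN12} is the case of a set and its complement. A sequence of tuples $C_1,C_2,\dots$ is \emph{$\sigma$-independent} if there is a measurable map $\psi:\{1,\dots,r\}^\N\to\X$ with $\psi(\omega)\in C_k^{\omega_k}$ for all $\omega$ and $k$. For a family of classifiers and distinct labels $a,b$, define the families of pairs
\[
\HH_{ab}=\{(\{h=a\},\{h=b\}):h\in\HH\},\qquad
\HH_{a}=\{(\{h=a\},\{h\ne a\}):h\in\HH\}.
\]

\begin{thm}\label{Accurate}
For a separable family $\HH$ of partial classifiers with countably many labels, the following are equivalent.
\begin{enumerate}
\item[(i)] There is an $\epsilon$-accurate rule for every $\epsilon>0$.
\item[(ii)] Some rule satisfies $\PP(\Ex(f_n)>1/10)\to0$ for every ergodic process.
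\item[(iii)] No family $\HH_{ab}$ contains a $\sigma$-independent sequence.
\item[(iv)] Every family $\HH_{ab}$ is finitely approximable for every $\mu$.
\end{enumerate}
\end{thm}

In PAC learning one passes from accuracy to consistency by letting $\epsilon$ decrease with the sample size. With ergodic samples this cannot be done in general. For total families it can be done only when empirical risk minimization already succeeds.

\begin{thm}\label{Consistent}
For a separable family $\HH$ of total classifiers with countably many labels, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a consistent rule.
\item[(ii)] No family $\HH_a$ contains a $\sigma$-independent sequence.
\item[(iii)] Every family $\HH_a$ is finitely approximable for every $\mu$.
\item[(iv)] $\sup_\HH|R_n-R|\to0$ almost surely for every ergodic process.
\item[(v)] $\sup_\HH|R_n-R|\to0$ almost surely for every i.i.d.\ process.
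\end{enumerate}
\end{thm}

For total families with finitely many labels the two criteria coincide. In that case the theorems are close to what one obtains by combining the methods of \cite{No99} and \cite{vH}. Their main content concerns infinite label sets and partial classifiers.

Partial binary families behave differently again. If such a family is separable and has finite VC dimension, then it can be learned consistently whenever the law of $X_1$ is absolutely continuous with respect to a known measure (Proposition \ref{Reference}). The reference measure cannot be removed.

\begin{thm}\label{Partial}
There is a countable family of partial classifiers on a Cantor space, with labels $0,1$ and VC dimension at most $5$, that has no consistent rule. This remains true if consistency is required only for those ergodic processes in which $Y_t=I(X_t\in K)$ almost surely for some compact set $K$.
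\end{thm}

Van Handel \cite{vH} extended the results of \cite{AN12} to universal Glivenko-Cantelli classes. For separable, uniformly bounded classes on a standard space, he characterized this property by finite bracketing numbers and by the absence of $\sigma$-independent sequences. The equivalence of (ii)--(v) in Theorem \ref{Consistent} is essentially his, and the new assertion is that (i) implies them. We will use his dichotomy in the following form. The proof, given in Section \ref{Positive}, is his argument applied to tuples.

\begin{lem}\label{Dichotomy}
A family of $r$-tuples that is not finitely approximable for some $\mu$ contains a $\sigma$-independent sequence.
\end{lem}

Adams and Nobel \cite{AN98} and Nobel \cite{No99} showed that unrestricted density estimation, regression and classification are impossible from ergodic samples. Their processes imitate a wrong distribution on longer and longer time scales, and we use the same idea. In the positive direction, Nobel and Adams \cite{NA01} recovered an arbitrary measurable function from ergodic samples whose marginal is comparable to a known measure. Steinwart, Hush and Scovel \cite{SHS} obtained consistency with regularization parameters that depend on the process.

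The proof of Theorem \ref{Transfer} does not run the PAC rule on the data. The existence of that rule forces certain boundaries to be small, and this prevents $\HH$ from fitting an ergodic sample better than the Bayes risk. The smallest empirical risk in $\HH$ can then be used to stop a search through a fixed list of predictors. For Theorem \ref{Partial} no single imitation is enough, since finite VC dimension limits the damage that one member of $\HH$ can do. We use the Baire category theorem repeatedly to make many small errors occur at the same sample size.

\subsection{Overview}

Section \ref{Conseq} draws consequences for total and partial classifiers. Section \ref{Positive} contains the proofs of Lemma \ref{Dichotomy} and Theorem \ref{Transfer}. Theorems \ref{Accurate} and \ref{Consistent} are proved in Section \ref{Charac}, and Theorem \ref{Partial} in Section \ref{Counter}.

The functionals $R$ and $R_n$ are continuous under pointwise convergence. Their infima, and the supremum of their difference, are therefore the same over $\HH$ and $\HH_0$. Accordingly we take $\HH$ to be countable whenever we construct a rule or prove a uniform law.

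\section{Consequences for Classification}\label{Conseq}

Suppose that $C_1,C_2,\dots$ is $\sigma$-independent, and let $N\ge1$. Choose $\omega^1,\dots,\omega^N$ so that $(\omega^1_k,\dots,\omega^N_k)$ runs through $\{1,\dots,r\}^N$ as $k$ varies. The points $x_i=\psi(\omega^i)$ are distinct, and
\begin{equation}\label{shatter}
\text{for all } s_1,\dots,s_N \text{ there is a } k \text{ such that } x_i\in C_k^{s_i} \text{ for every } i .
\end{equation}
It follows that finite Natarajan dimension implies condition (iii) of Theorem \ref{Accurate}, and finite graph dimension implies condition (ii) of Theorem \ref{Consistent}. See \cite{DSBS} for these dimensions.

\subsection{Total Families}

\begin{cor}
There is a countable, PAC learnable family of total classifiers that has no consistent rule for ergodic processes.
\end{cor}

\noindent{\bf Proof:}
We use a variant of an example in \cite{DSBS}. Let $\X=\{0,1\}^\N$, $h_0\equiv0$, and $h_k(x)=kx_k$ for $k\ge1$. Consider the rule that lists $h_0$ and those $h_k$ whose label $k$ occurs in the first half of the sample, and selects from this list by empirical risk on the second half. We have $R(h_k)\ge R(h_0)-P(Y=k)$. Under i.i.d.\ sampling, a given $h_k$ that improves on $h_0$ by $\epsilon$ is therefore missed with probability at most $(1-\epsilon)^{\lfloor n/2\rfloor}$. Together with Hoeffding's inequality for the list, this gives PAC learnability. The pairs $(\{h_k=0\},\{h_k\ne0\})$, $k\ge1$, are $\sigma$-independent, so Theorem \ref{Consistent} applies. \qed

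\subsection{Partial Families}

We record the bracketing argument of \cite{AN12} in the form that we need.

\begin{lem}\label{Bracket}
Let $\HH$ be a countable family of total classifiers, and consider an ergodic process with $X_1\sim\mu$. If every $\HH_a$ is finitely approximable for $\mu$, then $\sup_\HH|R_n-R|\to0$ almost surely.
\end{lem}

\noindent{\bf Proof:}
Fix a label $a$ and $\eta>0$, and take a partition $\pi$ in which all boundaries of $\HH_a$ have measure at most $\eta$. Outside a single $\mu$-null set, each set $\{h=a\}$ lies between two unions of cells whose measures differ by at most $\eta$. Apply the ergodic theorem to the sets $A\times\{a\}$, $A\in\pi$, and let $\eta\to0$. This shows that the frequency of $\{h(X_t)=Y_t=a\}$ converges uniformly in $h$. Now sum over a large finite set of labels. The remaining labels have small total probability and limiting frequency. \qed

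\begin{prop}\label{Reference}
Let $\HH$ be a separable family of partial classifiers with labels $0,1$ and finite VC dimension, and let $\lambda$ be a probability measure on $\X$. There is a rule such that $\limsup_n\Ex(f_n)\le0$ almost surely for every ergodic process in which the law of $X_1$ is absolutely continuous with respect to $\lambda$.
\end{prop}

\noindent{\bf Proof:}
By Lemma \ref{Dichotomy} and (\ref{shatter}), $\HH_{01}$ is finitely approximable for $\lambda$. Choose successively finer partitions $\pi_m$ in which the boundary $\partial_m(h)$ of each $h$ has $\lambda$-measure at most $2^{-m}$. Given $x$, take the first $m$ with $x\notin\partial_m(h)$. Put $\bar h(x)=1$ if the $\pi_m$-cell of $x$ meets $\{h=1\}$ in positive measure. Put $\bar h(x)=0$ otherwise, or if there is no such $m$.

Then $\bar h=h$ almost everywhere on $\{h\ne*\}$, and $\bar h$ is constant on each cell of $\pi_m$ outside $\partial_m(h)$. If $X_1\sim\mu\ll\lambda$, it follows that $R(\bar h)\le R(h)$ and that $\sup_h\mu(\partial_m(h))\to0$. By Lemma \ref{Bracket}, it suffices to minimize $R_n$ over $\{\bar h:h\in\HH\}$ to within $1/n$. \qed

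\medskip

A \emph{completion} of $\HH$ is a family of measurable total binary classifiers such that each $h\in\HH$ agrees with one of them on $\{h\ne*\}$. There are partial families of finite VC dimension all of whose completions have infinite VC dimension \cite{AHHM}; see \cite{BKT} for recent examples. Theorem \ref{Partial} gives an obstruction to the weaker Glivenko-Cantelli property.

\begin{cor}
Every completion of the family in Theorem \ref{Partial} has a countable subfamily that violates the uniform law of large numbers for some i.i.d.\ process.
\end{cor}

\noindent{\bf Proof:}
Select one extension of each member. If this countable family satisfied (v) of Theorem \ref{Consistent}, it would have a consistent rule. That rule would also be consistent for the partial family. \qed

\begin{cor}\label{Noiseless}
Let $\X=[0,1]$ and $\Y=\{0,1\}$. No rule satisfies $R(f_n)\to0$ in probability for all ergodic processes whose labels are given by the indicator of a compact set.
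\end{cor}

\noindent{\bf Proof:}
Embed the Cantor space of Theorem \ref{Partial} in $[0,1]$, and note that $\Ex\le R$. \qed

\medskip

Thus the assumption on the marginal in \cite{NA01} cannot simply be dropped, even without noise. Hanneke \cite{Han} proved an impossibility theorem of this kind for a much larger collection of processes, which need not be stationary.

\section{Finite Approximation and Accurate Rules}\label{Positive}

\subsection{Proof of Lemma \ref{Dichotomy}}

There is an $\eta>0$ such that each finite partition $\pi$ has a tuple $C_\pi$ with $\mu(\partial(C_\pi:\pi))>\eta$. Order the partitions by refinement. The indicators of these boundaries have a weak cluster point $u\ge0$ in $L_2(\mu)$, and $S=\{u>0\}$ has positive measure.

Let $D_1,\dots,D_m\subseteq S$ have positive measure. Since $\int_{D_i}u\,d\mu>0$, there is a partition $\pi$ such that each $D_i$ is a union of cells and meets $\partial(C_\pi:\pi)$ in positive measure. Each $D_i$ then contains a boundary cell. Hence $\mu(D_i\cap C_\pi^s)>0$ for all $i$ and $s$.

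Give $\X$ a compatible complete separable metric. Starting from $S$, use this observation and inner regularity to choose tuples $C_k$ and compact sets $K_w\subseteq S$, $w\in\{1,\dots,r\}^k$, of positive measure and diameter at most $2^{-k}$. We can arrange that $K_{ws}\subseteq K_w\cap C_k^s$ for each word $w$ of length $k-1$. Let $\psi(\omega)$ be the point common to the sets $K_w$ with $w$ a prefix of $\omega$. This map is continuous and has the required property. \qed

\subsection{The Rule}

Let $R^*$ be the Bayes risk, that is, the infimum of $R$ over all predictors.

\begin{lem}\label{Rule}
Let $\HH$ be countable, and suppose that for every ergodic process
\begin{equation}\label{nooverfit}
\liminf_{n\to\infty}\ \inf_{h\in\HH}R_n(h)\ \ge\ R^*\quad\text{almost surely}.
\end{equation}
Then $\HH$ has an $\epsilon$-accurate rule for every $\epsilon>0$.
\end{lem}

\noindent{\bf Proof:}
Fix a countable field generating $\mathcal S$ and a countable dense subset of $\A$. List as $g_1,g_2,\dots$ the finite-valued predictors with level sets in the former and values in the latter. Then $\inf_jR(g_j)=R^*$ for every $P$. Let $f_n$ be the first $g_j$ such that
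\[
R_n(g_j)\le\inf_\HH R_n+\epsilon,
\]
or $g_1$ if there is none.

Given the process, choose $m$ with $R(g_m)<R^*+\epsilon$. By (\ref{nooverfit}) and the ergodic theorem, $g_m$ eventually satisfies the displayed inequality. So $f_n$ eventually lies in $\{g_1,\dots,g_m\}$, and $R(f_n)-R_n(f_n)\to0$. The result follows because $\limsup_n\inf_\HH R_n\le\inf_\HH R$ almost surely. \qed

\subsection{Proof of Theorem \ref{Transfer}}

We verify (\ref{nooverfit}). Fix an ergodic process, let $\mu$ be the law of $X_1$, and let $\eta>0$. By uniform continuity there are disjoint Borel sets $S_1,\dots,S_d\subseteq\Y$ and points $y_s\in S_s$ such that $\PP(Y_1\notin\cup_sS_s)\le\eta$ and
\[
|\ell(a,y)-\ell(a,y_s)|\le\eta\quad\text{for all } a\in\A,\ y\in S_s .
\]
Let $v(a)$ be the vector $(\ell(a,y_s))_{s\le d}$ with each entry rounded down to a multiple of $\eta$. The set $V=v(\A)$ is finite. For each $w\in V$ choose $a_w$ with $v(a_w)=w$. For non-empty $W\subseteq V$, let $m(W)$ be the coordinatewise minimum of its elements. Call $W$ \emph{wide} if some probability vector $p$ satisfies
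\begin{equation}\label{wide}
p\cdot m(W)\ <\ \min_{w\in V}p\cdot w-2\eta .
\end{equation}
A wide set has at least two elements.

\medskip\noindent{\bf Wide sets have small boundaries.}
Let $W$ be wide. We claim that the tuples $(\{v\circ h=w\})_{w\in W}$, $h\in\HH$, are finitely approximable for $\mu$. Otherwise Lemma \ref{Dichotomy} and (\ref{shatter}) give, for every $N$, distinct points $x_1,\dots,x_N$ on which the functions $v\circ h$ realize every pattern in $W^N$.

Draw $s_1,\dots,s_N$ independently from the vector $p$ in (\ref{wide}), and consider i.i.d.\ sampling from the uniform distribution on the pairs $(x_i,y_{s_i})$. On average over the $s_i$, the least risk in $\HH$ is at most $p\cdot m(W)+\eta$. The label of an unobserved point is independent of the sample, so any rule based on $n$ observations has average risk at least $\min_{w\in V}p\cdot w-n/N$. As $N$ is arbitrary, $\sup_P\EE\,\Ex(f_n)\ge\eta$ for every rule and every $n$. This contradicts PAC learnability.

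\medskip\noindent{\bf Comparison with a finite family.}
Refining a partition does not enlarge boundaries. We may therefore choose one partition $\pi$ such that, for each $h$, the boundaries corresponding to all wide sets have total measure at most $\eta$. For a cell $A$ of positive measure let
\[
W(h,A)=\{w\in V:\mu(A\cap\{v\circ h=w\})>0\}.
\]
The cells for which $W(h,A)$ is wide have total measure at most $\eta$. Since $\HH$ is countable, almost surely every $X_t$ lies in a cell $A$ of positive measure and satisfies $v(h(X_t))\in W(h,A)$ for all $h$.

Given $h$, discard the observations for which $W(h,A)$ is wide or $Y_t\notin\cup_sS_s$. There are only finitely many unions of cells. So for large $n$ at most $4\eta n$ observations are discarded, whatever the choice of $h$.

Consider a cell $A$ that retains some observations, and let $p_s$ be the proportion of them with label in $S_s$. The average loss of $h$ on these observations is at least $p\cdot m(W(h,A))-\eta$. Since $W(h,A)$ is not wide, this is at least $p\cdot w-3\eta$ for some $w\in V$. The constant prediction $a_w$ has average loss at most $p\cdot w+2\eta$ on the same observations.

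Let $\mathcal G$ be the finite family of predictors that are constant on the cells of $\pi$ and take values in $\{a_w:w\in V\}$. We have shown that eventually $\min_{\mathcal G}R_n\le\inf_\HH R_n+9\eta$. The left side converges to $\min_{\mathcal G}R\ge R^*$. Letting $\eta\to0$ gives (\ref{nooverfit}). \qed

\section{Proofs of the Characterizations}\label{Charac}

\subsection{Slowly Varying Coordinates}

A \emph{refresh chain} of rate $\rho\in[0,1]$ on a finite set starts from the uniform distribution. At each step it is redrawn uniformly with probability $\rho$, and otherwise keeps its value. It is constant if $\rho=0$, i.i.d.\ if $\rho=1$, and mixing if $\rho>0$. A countable collection of independent refresh chains of positive rate, together with an independent i.i.d.\ sequence, is mixing in the sense of ergodic theory. Any fixed function of the current values is therefore a stationary ergodic sequence.

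Let $(N_t)$ be an i.i.d.\ sequence of non-negative integers. Under $\PP_\beta$, let $B_1,B_2,\dots$ be refresh chains on $\{0,1\}$ with rates $\beta_1,\beta_2,\dots$, independent of each other and of $(N_t)$. Write $B(t)=(B_k(t))_{k\ge1}$.

\begin{lem}\label{Imitate}
There is no sequence of Borel events $E_n$, determined by $(N_t,B(t))_{t\le n}$, such that
\begin{enumerate}
\item[(a)] $\PP_\beta(E_n)\to0$ whenever all rates are positive, and
\item[(b)] $\PP_\beta(E_n\mid B_k=0)\to1$ whenever $\beta_k=0$ and all other rates are positive.
\end{enumerate}
\end{lem}

\noindent{\bf Proof:}
Suppose that such events exist, and begin with all rates equal to $1$. Assume that we have positive rates, all but finitely many equal to $1$, together with times $n_1<\dots<n_j$ and compact sets $K_i\subseteq E_{n_i}$ of probability greater than $1/3$.

Change one rate $\beta_k$ from $1$ to $0$. This multiplies the law of the first $n_j$ steps by a function of $B_k$ alone, which has mean one and is at most $2^{n_j}$. Each $K_i$ can be approximated in probability by an event involving $(N_t)$ and finitely many chains. The change in its probability therefore tends to zero as $k\to\infty$. Fix a new index $k$ for which all these probabilities stay above $1/3$.

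By (b) and inner regularity there are $n_{j+1}>n_j$ and a compact set $K_{j+1}\subseteq E_{n_{j+1}}$ of probability greater than $1/3$. Now raise $\beta_k$ to a small positive value. The law of the first $n_{j+1}$ steps changes by at most $n_{j+1}\beta_k$ in total variation, so all the strict inequalities can be preserved.

Each rate is altered at no more than one stage. The limiting rates $\beta$ are thus positive, and the laws converge weakly to $\PP_\beta$. As $K_i$ is closed, $\PP_\beta(E_{n_i})\ge\PP_\beta(K_i)\ge1/3$ for all $i$. This contradicts (a). \qed

\medskip

We use the following notation in both proofs. Suppose that $\HH_{ab}$ or $\HH_a$ contains a $\sigma$-independent sequence. Fixing its first coordinate and reindexing, we obtain $h_0,h_1,\ldots\in\HH$ and a measurable map $\psi:\{0,1\}^\N\to\X$ such that
\[
h_0\circ\psi\equiv a,\qquad h_k(\psi(\omega))=a\iff\omega_k=0\quad(k\ge1).
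\]
In the case of $\HH_{ab}$, the other value of $h_k\circ\psi$ is $b$. Let $\lambda$ be the uniform measure on $\{0,1\}^\N$, and put
\[
q(f)=\lambda(f\circ\psi\ne a),\qquad E_n=\{q(f_n)>1/3\}.
\]
Outside $E_n$ we have
\begin{equation}\label{third}
\lambda(f_n\circ\psi=a\mid\omega_k=1)\ \ge\ 1-2q(f_n)\ \ge\ 1/3\quad\text{for every }k .
\end{equation}

\subsection{Proof of Theorem \ref{Accurate}}

Clearly (i) implies (ii), and (iii) implies (iv) by Lemma \ref{Dichotomy}.

Assume (iv), and fix an ergodic process and $\eta>0$. Choose a finite set $S$ of labels with $\PP(Y_1\notin S)\le\eta$. Choose $\pi$ so that, for each $h$, the cells in which $h$ takes two labels from $S$ with positive probability have total measure at most $\eta$. In any other cell, the observations with $h(X_t)=Y_t\in S$ almost surely have a common label. Hence for large $n$ and every $h$ there is an $S$-valued classifier $g$, constant on cells, with $R_n(g)\le R_n(h)+4\eta$. There are finitely many such classifiers, so (\ref{nooverfit}) holds and Lemma \ref{Rule} gives (i).

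Finally, suppose that (ii) holds and (iii) fails. Let $N_t\in\{0,1\}$ equal $1$ with probability $1/3$, and put
\[
(X_t,Y_t)=(\psi(B(t)),a)\ \text{ if }N_t=0,\qquad
(X_t,Y_t)=(\psi(\mathbf 1-B(t)),b)\ \text{ if }N_t=1 .
\]
If all rates are positive, then $Y_1$ is independent of $X_1$. In this case $R(h_0)=1/3$ and $R(f)\ge1/3+q(f)/3$, so $\Ex(f_n)>1/9$ on $E_n$. If only $\beta_k$ vanishes and we condition on $B_k=0$, the process is again ergodic, and $R(h_k)=0$. By (\ref{third}), $\Ex(f_n)\ge1/9$ outside $E_n$. Thus (ii) gives both (a) and (b) of Lemma \ref{Imitate}, which is impossible. \qed

\subsection{Proof of Theorem \ref{Consistent}}

Lemmas \ref{Dichotomy} and \ref{Bracket} show that (ii) implies (iii) and that (iii) implies (iv). Condition (iv) contains (v), and it gives (i) by approximate minimization of $R_n$. It remains to show that (v) and (i) fail when (ii) fails.

Take i.i.d.\ points $X_t$ with law $\lambda\circ\psi^{-1}$ and labels $Y_t=a$. Then $R(h_k)=1/2$ for all $k\ge1$, while almost surely $R_n(h_k)=0$ for some $k\ge1$. So (v) fails.

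Now suppose that a consistent rule exists. Let $N_t=0$ with probability $9/10$, and $N_t=k$ with probability $2^{-k}/10$ for $k\ge1$. If $N_t=0$, let $\omega(t)=B(t)$. If $N_t=k$, let $\omega(t)$ be $B(t)$ with its $k$th coordinate set to $1$. Put
\[
X_t=\psi(\omega(t)),\qquad Y_t=h_{N_t}(X_t).
\]
Since the family is total, $Y_t$ is a label. If all rates are positive, then $R(h_0)=1/10$ and $R(f)\ge9q(f)/10$. So $\Ex(f_n)>1/5$ on $E_n$, and (a) holds.

Suppose that only $\beta_k$ vanishes, and condition on $B_k=0$. We compare an arbitrary predictor $f$ with $h_k$. On $\{\omega_k=0\}$, the observations with $N_t=0$ have label $a$ and density $9/10$ with respect to $\lambda(\cdot\mid\omega_k=0)$. All other observations there have total density at most $2/10$. Since $h_k$ predicts $a$ on this set, $f$ cannot improve on it there. The set $\{\omega_k=1\}$ is reached exactly when $N_t=k$. There $\omega(t)$ has law $\lambda(\cdot\mid\omega_k=1)$, the label differs from $a$, and $h_k$ is correct. By (\ref{third}),
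\[
\Ex(f_n)\ \ge\ R(f_n)-R(h_k)\ \ge\ 2^{-k}/30\quad\text{outside }E_n .
\]
So (b) holds as well, contradicting Lemma \ref{Imitate}. \qed

\section{Proof of Theorem \ref{Partial}}\label{Counter}

\noindent{\bf The family.}
Let $\Sigma_k=\{1,\dots,1000^k\}$ and $\X=\prod_{k\ge1}\Sigma_k$. A \emph{$k$-cylinder} is a set obtained by fixing the first $k$ coordinates. Two points $x,x'$ \emph{merge at level $k$} if $x_k=x'_k$ but $x_l\ne x'_l$ for some $l<k$.

A member of $\HH$ is specified by a level $k$, a symbol $a\in\Sigma_k$, and two sets $D$ and $U$. The set $D$ is empty or a cylinder of any length. The set $U$ is a union of $k$-cylinders in which no two points merge at any level up to $k$. We put
\[
h=0\ \text{ on }\{x_k=a\}\cup D,\qquad h=1\ \text{ on the rest of }U,\qquad h=*\ \text{ elsewhere}.
\]
This family is countable. The bound on its dimension is in the spirit of the clique versus independent set problem, which underlies the example of \cite{AHHM}.

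List any six points in lexicographic order, in which cylinders are intervals. Suppose that a member of level $k$ equals $0$ on the odd-numbered points and $1$ on the even-numbered points. Then $D$ contains at most one odd point, so two odd points have $k$th coordinate $a$. They do not lie in one $k$-cylinder, since an even point between them would then receive the value $0$. Thus two odd points merge at level $k$, while no two even points merge at any level up to $k$. If a member of level $k'$ realized the opposite pattern, we would have both $k'>k$ and $k>k'$. Hence the VC dimension is at most $5$.

\medskip\noindent{\bf The processes.}
For each binary word $w$ of length $k\ge1$, let $\xi(w)$ be uniform on $\Sigma_k$. Write $\omega|k$ for the first $k$ letters of $\omega$, and for $\omega\in\{0,1\}^\N$ put $\xi[\omega]=(\xi(\omega|k))_{k\ge1}\in\X$. List the words ending in $1$ as $w_1,w_2,\dots$ in order of length, so that those of length $j$ have indices in $I_j=\{2^{j-1},\dots,2^j-1\}$. Fix a function $\tau:\N\to\{0,1,2,\dots\}$ that takes every value infinitely often.

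A parameter is a triple $\theta=(\alpha,\beta,\delta)$ of summable sequences in $[0,1]$ with $\sum_i\delta_i\le1/2$. Parameters carry the $\ell_1$ distance. Under $\PP_\theta$ the variables $\xi(w)$ and the following objects are all independent:
\begin{itemize}
\item refresh chains $A_k$ on $\Sigma_k$ of rate $\alpha_k$, and $F_k$ on $\Sigma_k$ of rate $1$;
\item refresh chains $B_j$ on $\{0,1\}$ of rate $\beta_j$;
\item an i.i.d.\ sequence $(N_t)$, equal to $i\ge1$ with probability $\delta_i$ and to $0$ otherwise.
\end{itemize}
If $N_t=0$, put $X_t=\xi[B(t)]$ and $Y_t=1$. If $N_t=i\in I_j$, put $Y_t=0$ and let the $k$th coordinate of $X_t$ be
\[
\begin{cases}
\xi(w_i|k)&\text{if }k\le j,\\
A_k(t)&\text{if }k>j\text{ and }\tau(k)\ge i,\\
F_k(t)&\text{if }k>j\text{ and }\tau(k)<i .
\end{cases}
\]

The \emph{environment} consists of $\xi$ and the values of the chains of rate zero. Given the environment, $(X_t,Y_t)$ is an ergodic process. Moreover $Y_t=I(X_t\in K)$ almost surely, where $K$ is the compact set of all points $\xi[\omega]$. Indeed, when $N_t\ne0$ infinitely many coordinates of $X_t$ are independent and uniform, while $K$ allows at most $2^k$ symbols at level $k$. We assume that a rule $(f_n)$ is consistent for all these processes, and derive a contradiction.

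Call the environment \emph{good} if, for every $k$, the symbols $\xi(w)$ with $|w|=k$ are distinct, and also differ from $A_k$ when $\alpha_k=0$. Let $G$ be the event that, for every $k$, these $2^k$ symbols and $A_k(1)$ are all distinct. On $G$ the environment is good, and
\[
\PP_\theta(G^c)\le\sum_k4^k/1000^k<1/100 .
\]

We test the rule at two kinds of points. Let $T=\xi[\omega]$, where $\omega$ is uniform and independent of everything else. For $i\in I_j$, let $T_i$ have coordinates $\xi(w_i|k)$ for $k\le j$, followed by new independent uniform symbols. Put
\[
s_n(\theta)=\PP_\theta\big(G,\ f_n(T)\ne1\big),\qquad
e_{n,i}(\theta)=\PP_\theta\big(G,\ B_j(1)=0,\ f_n(T_i)\ne0\big).
\]
Both quantities are $n$-Lipschitz in $\theta$. To see this, use the same $\xi$, test points, initial values and redrawn values under $\theta$ and $\theta'$. Couple the decisions to refresh, and the variables $N_t$, maximally. The first $n$ observations then differ with probability at most $n\|\theta-\theta'\|_1$.

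\medskip\noindent{\bf Forcing one prediction.}
Let $i\in I_j$, and suppose that
\begin{enumerate}
\item[(1)] $\beta_j=0$, $\delta_i>0$, and $\sum_{l>i}\delta_l\le\delta_i/100$;
\item[(2)] $\alpha_k=0$ for some $k>j$ with $\tau(k)=i-1$;
\item[(3)] $\alpha_l>0$ whenever $\tau(l)\ge i$.
\end{enumerate}
We claim that
\begin{equation}\label{force}
\limsup_{n\to\infty}e_{n,i}(\theta)\le1/100 .
\end{equation}

Fix a good environment with $B_j=0$. Define $h\in\HH$ using the level $k$ in (2) and the symbol $a=A_k$. Let $D$ be the $j$-cylinder with coordinates $\xi(w_i|1),\dots,\xi(w_i|j)$, and let $U$ be the union of the $k$-cylinders that meet $K$. The set $U$ is admissible because $\xi(w)$ determines $w$ among words of the same length.

Observations with $N_t=0$ lie in $U$. They avoid the symbol $a$ at level $k$, and they avoid $D$ because $B_j=0$ while $w_i$ ends in $1$. Observations with $1\le N_t<i$ have $k$th coordinate $a$, and those with $N_t=i$ lie in $D$. Hence $R(h)\le\delta_i/100$.

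By (3), the conditional law of $X_t$ given $N_t=i$ and the environment is that of $T_i$. Therefore
\[
\delta_i\,\PP_\theta(f_n(T_i)\ne0\mid\text{environment})\ \le\ \EE_\theta(R(f_n)\mid\text{environment}).
\]
By consistency the right side has upper limit at most $\delta_i/100$. Fatou's lemma now gives (\ref{force}).

\medskip\noindent{\bf Forcing many predictions at once.}
Starting from $\theta^{(0)}=0$, we construct parameters $\theta^{(j)}$, times $n_j\ge j$, and levels $k_i>|w_i|$ with $\tau(k_i)=i-1$. The parameter $\theta^{(j)}$ will satisfy
\begin{equation}\label{stage}
\beta_l>0\iff l\le j,\qquad \delta_i>0\iff i<2^j,\qquad \alpha_{k_i}=0\ \text{ for }i<2^j ,
\end{equation}
and also $s_{n_j}(\theta^{(j)})>1/5$ when $j\ge1$. We show that $\theta^{(j)}$ can be taken arbitrarily close to $\theta^{(j-1)}$, without changing any positive entry of $\beta$ or $\delta$.

First give the entries $\delta_i$, $i\in I_j$, small positive values that decrease fast enough for (1) to hold for all of them. Keep $\beta$ and $\delta$ fixed for now, and regard $e_{n,i}$ as a function of $\alpha$. Let $M_i$ be the complete metric space of summable sequences $\alpha$ in $[0,1]$ that vanish at $k_1,\dots,k_i$. Let $O_{2^{j-1}-1}$ be a small open ball in $M_{2^{j-1}-1}$ around the current $\alpha$.

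For the successive indices $i\in I_j$ we choose $k_i$, an integer $m_i$, and a non-empty open subset $O_i$ of $M_i$, such that $O_i\subseteq O_{i-1}$ and
\begin{equation}\label{lock}
e_{n,i}\le1/50\ \text{ on }O_i\ \text{ for all }n\ge m_i .
\end{equation}
This step is analogous to the locking sequence argument of inductive inference \cite{BB}.

Take any $\alpha\in O_{i-1}$. Its entries tend to zero, so there is a level $k_i>j$ with $\tau(k_i)=i-1$ such that replacing $\alpha_{k_i}$ by $0$ leaves $\alpha$ in $O_{i-1}$. Thus $O_{i-1}\cap M_i$ is a non-empty open subset of $M_i$. The sequences that vanish only at $k_1,\dots,k_i$ form a dense $G_\delta$ in $M_i$, and they satisfy (2) and (3). By (\ref{force}), this $G_\delta$ is covered by the closed sets
\[
\{\alpha\in M_i:\ e_{n,i}\le1/50\text{ for all }n\ge m\},\qquad m\ge1 .
\]
By the Baire category theorem, one of these sets contains a non-empty open subset $O_i$ of $O_{i-1}\cap M_i$. This proves (\ref{lock}).

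Choose $\alpha\in O_{2^j-1}$, call the resulting parameter $\theta^*$, and take $n=n_j$ larger than $j$ and than all $m_i$, $i\in I_j$. Under $\theta^*$ the chain $B_j$ is constant and $N_t<2^j$. On the event $\{B_j=0\}$, the sample therefore involves no symbol $\xi(w)$ for which $w$ properly extends some $w_i$, $i\in I_j$. Consequently, given $B_j=0$ and $\omega|j=w_i$, the sample and $T$ have the same joint law as the sample and $T_i$. It follows that
\begin{align*}
s_n(\theta^*)&\ \ge\ \sum_{i\in I_j}2^{-j}\,\PP_{\theta^*}\big(B_j=0,\ f_n(T_i)=0\big)-\frac1{100}\\
&\ \ge\ \frac12\Big(\frac12-\frac1{100}-\frac1{50}\Big)-\frac1{100}\ >\ \frac15 .
\end{align*}
Raising $\beta_j$ to a sufficiently small positive value preserves this inequality, and defines $\theta^{(j)}$.

\medskip\noindent{\bf The limiting process.}
Make the successive changes so small that $\theta^{(j)}$ converges to a parameter $\theta$ with $n_j\|\theta-\theta^{(j)}\|_1\le1/10$ for every $j\ge1$. Then
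\begin{equation}\label{bad}
s_{n_j}(\theta)\ge1/10\quad\text{for every }j\ge1 .
\end{equation}
By (\ref{stage}) and the construction, $\theta$ has $\beta_j>0$ for all $j$ and $\alpha_{k_i}=0$ for all $i$.

Fix a good environment for $\theta$. Consider the member of $\HH$ with level $k_i$ and symbol $A_{k_i}$, with $D$ empty, and with $U$ the union of the $k_i$-cylinders that meet $K$. It is correct whenever $N_t<i$. Letting $i\to\infty$ shows that $\inf_\HH R=0$, so consistency gives $\EE_\theta(R(f_n)\mid\text{environment})\to0$.

Since all $\beta_j$ are positive, the conditional law of $X_t$ given $N_t=0$ and the environment is that of $T$. Since $\PP_\theta(N_t=0)\ge1/2$, it follows that
\[
\PP_\theta(f_n(T)\ne1\mid\text{environment})\ \le\ 2\,\EE_\theta(R(f_n)\mid\text{environment})\ \to\ 0 .
\]
By bounded convergence $s_n(\theta)\to0$, which contradicts (\ref{bad}). \qed

\medskip\noindent{\bf Remark:}
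The limiting process has $\inf_\HH R=0$. The auxiliary processes behind (\ref{force}) are noiseless, but for them we showed only that $\inf_\HH R$ is small. Theorem \ref{Partial} therefore concerns consistency in the agnostic sense. It leaves open whether every separable partial family of finite VC dimension has a rule that is consistent for just those ergodic processes with $\inf_\HH R=0$.

\end{document}
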